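\documentclass[twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{One Pooling Design for Every Inhibition Pattern:\\ Instance-Optimal Non-Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the immune-defectives graph (IDG) model, each of $d$ defectives among $n$ items is blocked by its own unknown subset of $r$ inhibitors. Earlier non-adaptive bounds describe the hardest graphs. We determine the number of non-adaptive tests needed for each individual graph, up to a factor polylogarithmic in that number. The answer is $1/\nu+(\log n)/\iota$, where $\nu$ measures how often a random pool isolates the least visible defective and $\iota$ is the smallest influence of a relevant item. A single randomized design attains this bound for all graphs at once, tolerates noise, and is decoded in polynomial time. Precisely, suppose that some scheme with $T$ tests on pools of at most $n/2$ items recovers a graph under every labeling, and rarely gives a wrong answer on other graphs with $d$ defectives. Then our design, which depends only on $n$ and $T$, recovers that graph with $O(T\log^7T)$ tests. The theorem holds for every outcome rule that is monotone in each item, and for hidden hypergraphs it needs no restriction on pool size. As one consequence, for $\log^3d\le r\le d$, almost all association graphs are learned in one stage with $(rd+d\log n)\,\mathrm{polylog}\,d$ tests. This meets the counting bound for adaptive designs up to the polylogarithmic factor, whereas the earlier one-stage design uses order $d^2\log n$ tests.
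\end{abstract}

\section{Introduction}\label{sec1}
A pooled screen for active molecules is complicated by interactions inside the pool. Some compounds block an active molecule, and some molecules are active only together \cite{XTSY}. In drug discovery these interactions are often the object of the screen, since a compound that blocks a pathogenic protein is a candidate drug.

Farach et al. \cite{FKKM} brought inhibitors into group testing with a model in which every inhibitor blocks every defective. Nearly tight non-adaptive bounds for it appear in \cite{GEJS}. Ganesan, Jaggi and Saligrama \cite{GJS} allowed each defective its own set of inhibitors, and asked for the resulting bipartite graph, the immune-defectives graph (IDG). If no defective has more than $I_{max}$ inhibitors, their non-adaptive design learns the graph with $O((I_{max}+d)^2\log n)$ tests. They also showed that two particular graphs force nearly this many.

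These two graphs are extreme. In one, a single defective has all the inhibitors. In the other, almost no defective is inhibited, so the defectives mask one another. In most graphs the inhibitors help the experimenter, because they silence the defectives that would otherwise do the masking. So the worst case says little about the cost of a given screen. We ask which property of a graph determines its cost, and whether one can pay only that cost when all pools must be fixed before anything about the graph is known. We answer both questions, in a model that also contains interactions proposed for future study in \cite{GJS}.

\begin{example}\label{eg1}
Let $x_i$ indicate that item $i$ is in the pool, and let $\bar x_i=1-x_i$. Suppose that a defective $u$ is blocked by $s$ unless a neutralizer $a$ is present, and that two further items $v,v'$ are active only together. The outcome is
\[
(x_u\wedge\bar x_s)\vee(x_u\wedge x_a)\vee(x_v\wedge x_{v'}).
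\]
This is not an IDG. Nevertheless, each item acts in only one direction, and that is the only property we need.
\end{example}

The next section defines the model and summarizes the results.

{\it Notations:} A pool is a vector $x\in\{0,1\}^n$. Under the law $\mu_p$ each item is included independently with probability $p$, called the density, and $q=1-p$. An item is {\em pivotal} for a set of pools $A$ at $x$ if toggling it changes whether $x\in A$. We write $\log$ for the binary and $\ln$ for the natural logarithm. All majorities are strict.

\section{The Generalized IDG Model}\label{sec2}
\begin{definition}
A {\em literal} is $x_i$ (item $i$ is needed) or $\bar x_i$ (item $i$ inhibits). A {\em term} is a non-empty set of literals on distinct items. A pool {\em expresses} a term if it makes all of its literals true. A {\em system} $F$ is a non-empty family of terms such that no term contains another and no item occurs with both signs. The outcome $F(x)$ is $1$ iff $x$ expresses a term of $F$. Items that occur in $F$ are {\em relevant}, and the others are {\em normal}.
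\end{definition}

An IDG is the system with one term $\{x_u\}\cup\{\bar x_s:s\in{\cal I}(u)\}$ for each defective $u$, where ${\cal I}(u)$ is the set of inhibitors of $u$. More generally, every non-constant Boolean function that is increasing or decreasing in each variable (a {\em unate} function) is given by a unique system, its set of prime implicants. This covers neutralizers, inhibition with unknown thresholds, and weighted partial inhibition with a binary readout.

We treat two settings together. {\em With inhibitors}, all literals are admissible and we put $w(p)=\min\{p,q\}$. {\em Without inhibitors}, only the literals $x_i$ are admissible, a system is a hidden hypergraph, and we put $w(p)=q$. Let $a_\ell$ and $b_\ell=1-a_\ell$ be the $\mu_p$-probabilities that a literal $\ell$ is true and false. In both settings, every admissible literal has
\begin{equation}\label{eq-ab}
a_\ell b_\ell=pq,\qquad b_\ell\ge w(p).
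\end{equation}

For $S\subseteq F$, let $A_S$ be the set of pools that express a term of $S$ and no term of $F\setminus S$, and let $\alpha_S(p)=\mu_p(A_S)$. For $S=\{t\}$ we write $A_t$ and $\alpha_t$. Let $S(\ell)$ be the set of terms containing $\ell$. Fix a largest permitted density $\bar p\in(0,1]$.

\begin{definition}
The {\em visibility} and the {\em least influence} of $F$ are
\begin{align*}
\nu(F)&=\min_{t\in F}\ \max_{p\le\bar p}\ w(p)\,\alpha_t(p),\\
\iota(F)&=\min_{\ell}\ \max_{p\le\bar p}\ b_\ell\,\alpha_{S(\ell)}(p),
\end{align*}
where $\ell$ ranges over the literals that occur in $F$.
\end{definition}

The quantity $b_\ell\alpha_{S(\ell)}$ is $pq$ times the probability that toggling the item of $\ell$ changes the outcome. For $\ell\in t$ we have
\begin{equation}\label{eq-chain}
w\alpha_t\le b_\ell\alpha_{S(\ell)}\le pq .
\end{equation}
Also, $A_t$ contains any pool that makes the literals of $t$ true and all other literals of $F$ false. Hence $0<\nu(F)\le\iota(F)\le\frac14$.

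\begin{example}
For an IDG and $\bar p\ge\frac12$, the density $p=\frac1{2(I_{max}+d)}$ gives $\alpha_t\ge p/2$, so $1/\nu(F)\le8(I_{max}+d)^2$. A defective with $I_{max}$ inhibitors has $w\alpha_t\le p^2q^{I_{max}}=O(I_{max}^{-2})$. If $d/2$ defectives are uninhibited, then $w\alpha_t\le p^2q^{d/2-1}=O(d^{-2})$. Thus visibility accounts for both quadratic bounds of \cite{GJS}.
\end{example}

A {\em scheme} consists of a randomized non-adaptive pooling design and a decoder, which outputs a system or abstains.

\begin{definition}
A scheme {\em recovers} $F$ if, for every relabeling of the items, it outputs the relabeled $F$ with probability at least $\frac23$ when that is the truth. It is {\em reliable} at $F$ if it gives a wrong output with probability at most $\frac13$ whenever the truth has $|F|$ terms. If $F$ is an IDG, this is required only when the truth is an IDG.
\end{definition}

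So a reliable scheme may be tailored to $F$ and may abstain on everything else. It knows the number of defectives but not the exact number of inhibitors. Some such condition is needed, since otherwise a scheme could announce the shape of $F$ without checking it. Comparing schemes instance by instance, up to relabeling, follows \cite{ABC}.

Our contributions are as follows; see also Table \ref{tab}.
\begin{itemize}
\item With $L=O(\log\frac1\nu)$, one reliable scheme with
\[
O\left(\frac{L^7}{\nu}+\frac{L^5\log n}{\iota}\right)
\]
noisy tests recovers every $F$ with $\nu(F)\ge\nu$ and $\iota(F)\ge\iota$ (Theorem \ref{thm-UB}, Section \ref{sec3}).
\item Every reliable scheme that recovers $F$ with pools of at most $\bar pn$ items needs
\[
\Omega\left(\frac1{\nu(F)}+\frac{\log n}{\iota(F)\log(1/\iota(F))}\right)
\]
tests (Theorem \ref{thm-LB}, Section \ref{sec4}). Here $\bar p$ is any constant below $1$ with inhibitors, and is arbitrary without them.
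\item Therefore one design with $O(T\log^7T)$ tests recovers whatever any such scheme recovers with $T$ tests (Theorem \ref{thm-main}, Section \ref{sec4}). The overhead does not depend on $n$.
\end{itemize}

\begin{table*}
\centering
\caption{Sufficient numbers of non-adaptive tests at constant error probability. Factors polylogarithmic in the displayed quantity are omitted.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Instance & Earlier bound & This paper\\
\hline
Any system $F$ & $(I_{max}+d)^2\log n$, for IDGs \cite{GJS} & $1/\nu(F)+(\log n)/\iota(F)$, tight\\
\hline
Uniformly random IDG, $\log^3d\le r\le d$ & $d^2\log n$ \cite{GJS} & $rd+d\log n$, tight even with adaptivity\\
\hline
IDG with $r=cd$ and $I_{max}=c$, $c$ fixed & $d^2\log n$ \cite{GJS} & $d^{1+1/c}\log n$\\
\hline
Hypergraph of degree $D\ge2$ and edge size ratio $R$ & $n^{RD+1}$ \cite{BHW} & $n^{R(D-1)+1}$\\
\hline
\end{tabular}
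\end{table*}

\subsection{Prior Works}
The closest work is \cite{GJS}. Its decoder reads the inhibitors of a defective from pools that contain no other defective, and its $\Omega(d^2)$ bound rests on the scarcity of such pools. Visibility grows out of that observation. The difference is that we count pools in which no other defective is {\em expressed}, and these can be far more common. Work on the general inhibitor model and its version for complexes \cite{HC,CCF,MF} finds the positives under an unknown inhibition rule. It gives worst-case guarantees and does not learn the rule.

The setting without inhibitors is the complex model of Torney \cite{Tor}. Worst-case non-adaptive bounds for it appear in \cite{ABM,AB}. For example, graphs with $m$ edges can require order $m^2\log n$ tests \cite{AB}, while Erd\H{o}s--R\'enyi graphs and hypergraphs need only $O(m\log n)$ \cite{LFS,ART,PT}. Balkanski, Hanguir and Wang \cite{BHW} treat hypergraphs of low degree and ask which families can be learned with polynomially many tests. For reliable non-adaptive schemes, our answer is that $1/\nu$ must be polynomial, and that this suffices. We know of no earlier matching bounds for every individual instance, in either setting. The results for worst-case and Erd\H{o}s--R\'enyi instances have smaller logarithmic factors than ours, and we do not improve on them.

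Several ingredients of the design are borrowed. Bundles of tests built around a pool that isolates one target come from GROTESQUE \cite{CJBJ}, and were applied to random graphs and hypergraphs in \cite{LFS,ART}. Pools containing a unique edge, and the rule of keeping maximal candidates, are used in \cite{BHW}. The majority votes resemble the noisy decoder of \cite{CJSA}, and hashing items into bins is a standard reduction \cite{BC}. Lemma \ref{lem-boundary} is a biased and conditional relative of the satisfiability coding lemma \cite{PPZ} and of Boppana's sensitivity bound \cite{Bop}. Together with the separation property in Lemma \ref{lem-sep}, it removes all assumptions on degrees, term sizes and overlaps.

The design and its decoder are described next.

\section{Pooling Design and Decoding Algorithm}\label{sec3}
Each outcome is flipped independently with probability $\eta<\frac12$, and $\kappa=(1-2\eta)^{-2}$. The design has parameters $\nu\in(0,\frac14]$, $\iota\ge\nu$ and $\epsilon\in(0,\frac13]$. With $C_0$ a sufficiently large absolute constant, put
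\begin{gather*}
K=C_0\nu^{-3},\quad L=\ln K,\quad \rho=\frac1{192L^2},\quad B=\lceil K^3\rceil,\\
J=\lceil\log(4/\epsilon)\rceil,\qquad \Gamma=2L+\frac{4\ln n}{J}.
\end{gather*}
Let $P$ be the set of densities $p\le\bar p$ such that $pq\ge\nu/e$ and $\ln(p/q)$ is an integer multiple of $1/(7L^2)$. Then $|P|\le15L^3$. If $P$ is empty the decoder abstains. To {\em perturb} a vector at density $p$ is to select each coordinate independently with probability $\rho$ and redraw it from the Bernoulli law with mean $p$.

{\it Non-adaptive pooling design:} There are $J$ independent {\em blocks} and an independent set of {\em check pools}. Each block chooses a uniformly random map $h$ from the items to $B$ bins. A vector in $\{0,1\}^B$ stands for the pool of all items in the bins that it selects. The block contains two kinds of tests.
\begin{itemize}
\item {\em Bundles.} For each $p\in P$, draw $\lceil12Lw(p)/\nu\rceil$ {\em centers} from $\mu_p$ on the bins. Test each center $\lceil48\kappa L\rceil$ times. Also test $\lceil48\kappa L/(\rho w(p))\rceil$ independent perturbations of it, made at the level of bins and called its {\em satellites}.
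\item {\em Probes.} Repeat the following $\lceil8e\kappa|P|\Gamma/(\rho\iota)\rceil$ times. Choose $p\in P$ uniformly and draw a {\em base} from $\mu_p$ on the bins. Perturb the corresponding pool at the level of individual items, and test the result.
\end{itemize}
For each $p\in P$ there are $M=\lceil100\nu^{-1}\ln(4K/\epsilon)\rceil$ check pools, drawn from $\mu_p$ on the items. Each is tested $\lceil8\kappa L\rceil$ times and labeled by majority, with ties broken arbitrarily.

The decoding algorithm has three steps.
\begin{enumerate}
\item {\em Step 1 (Finding the system on the bins).} For each center with a positive majority, form a list. It contains each admissible literal $\ell$ that is true at the center and for which the satellites with $\ell$ false have a negative majority. Let $F_j$ be the family of inclusion-maximal lists of block $j$. Discard the block if $F_j$ is not a system.
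\item {\em Step 2 (Finding the items).} Let $\ell$ be a literal of $F_j$ and $i$ an item in its bin. A probe of block $j$ is {\em useful} for $i$ if its base lies in the set $A_{S(\ell)}$ of $F_j$ and the perturbation toggled $i$. The block {\em nominates} $i$ if these probes have a negative majority. Let $\hat V$ be the set of items nominated by a majority of the $J$ blocks. If the map of block $j$ is a bijection from $\hat V$ to the bins occurring in $F_j$, use it to rewrite $F_j$ as a system on $\hat V$. Let $\hat F$ be the system so obtained from a majority of the $J$ blocks. Abstain if there is none.
\item {\em Step 3 (Checking).} Output $\hat F$ if both conditions below hold, and abstain otherwise.
\begin{itemize}
\item[(a)] For each $t\in\hat F$ there is $p\in P$ such that at least $M\nu/(4w(p))$ check pools of density $p$ lie in the set $A_t$ of $\hat F$.
\item[(b)] For each $p\in P$, at most $M\nu/20$ check pools of density $p$ have a label that disagrees with $\hat F$.
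\end{itemize}
\end{enumerate}

\begin{remark}
If a center isolates a term $t$, its satellites form an ordinary noisy group testing instance for the literals of $t$. The noise comes from other terms that the perturbation switches on. The difficulty is that $A_t$ is a rare event, so the average noise sensitivity of $F$ says little about what happens inside it. We show that perturbations at rate $\rho$ are harmless even after conditioning on $A_t$, for every system.
\end{remark}

\begin{theorem}[Non-adaptive pooling design]\label{thm-UB}
The design has
\[
T=O\left(\kappa\left(\frac{L^7\log(1/\epsilon)}{\nu}+\frac{L^5\log n}{\iota}\right)\right)
\]
tests, and decoding takes time polynomial in $n$ and $1/\nu$ and the number of tests. Let $F$ be the true system.
\begin{enumerate}
\item If $\nu(F)\ge\nu$ and $\iota(F)\ge\iota$, the output is $F$ with probability at least $1-\epsilon$.
\item For every $F$, the probability of an output $\hat F\ne F$ with $|\hat F|\ge|F|$ is at most $\epsilon$.
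\end{enumerate}
\end{theorem}

The scheme uses none of $r$, $d$, $I_{max}$. If the number of terms is known, rejecting outputs of any other size makes it reliable, by the second assertion. Taking $\epsilon=n^{-\delta}$ meets the error criterion of \cite{GJS} with $O(\kappa L^7\nu^{-1}\log n)$ tests. The theorem is proved in the following sub-section.

\subsection{Error Analysis of the Algorithm}
Since $1/\nu\le K^{1/3}$ and $C_0$ is large, a block has at most $K$ centers, and
\begin{equation}\label{eq-K}
K\ge2^{11},\qquad K\nu\ge\max\{100,\,8e|P|\}.
\end{equation}

\subsubsection{Stability of Isolating Pools}
Define the {\em boundary} of a set of pools $A$ by
\[
\partial_p(A)=pq\sum_i\mu_p(i\text{ is pivotal for }A).
\]

\begin{lemma}\label{lem-boundary}
Let $F$ have $m$ terms, let $S\subseteq F$ and $0<p<1$, and suppose that $\alpha=\alpha_S(p)>0$. Then
\[
\partial_p(A_S)\le6\alpha\ln^2(em/\alpha).
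\]
\end{lemma}
\begin{IEEEproof}
Write $A=A_S$ and $W=\ln(em/\alpha)$. Describe a pool by the truth values $z=(z_\ell)$ of the literals of $F$, which are independent. For $z\in A$, call $\ell$ an {\em exit} if toggling $z_\ell$ leaves $A$. Give a true exit the weight $b_\ell$ and a false exit the weight $a_\ell$. By (\ref{eq-ab}), $\partial_p(A)$ is the expectation of $1_A(z)$ times the total weight of the exits.

Let $b(t)=\sum_{\ell\in t}b_\ell$. The probability $a(t)$ that $t$ is expressed is at most $e^{-b(t)}$. Call $t$ {\em light} if $b(t)\le W$ and {\em heavy} otherwise. Since $ye^{-y}$ decreases for $y\ge1$,
\begin{equation}\label{eq-heavy}
\sum_{t\text{ heavy}}b(t)a(t)\le mWe^{-W}\le\alpha W.
\end{equation}

A true exit belongs to every expressed term. So the true exits weigh at most $b(t)$ for any expressed $t$. By (\ref{eq-heavy}), they contribute at most $2\alpha W$ to $\partial_p(A)$.

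For any $z$, let $Z(z)$ be the set of literals that are the only false literal of some term outside $S$, and let $\sigma(z)=\sum_{\ell\in Z(z)}a_\ell$. On $A$, the false exits are the members of $Z(z)$. A term $t$ contributes at most
\[
\sum_{\ell\in t}a_\ell b_\ell\prod_{\ell'\in t\setminus\{\ell\}}a_{\ell'}=b(t)a(t)
\]
to $\E\sigma(z)$. So heavy terms contribute at most $\alpha W$. It remains to bound $\E[1_A(z)\sigma_0(z)]$, where $\sigma_0$ is defined like $\sigma$ but with light terms only.

Obtain $z'$ from $z$ by making each true literal $\ell$ false independently with probability $b_\ell/(2W)$. All true literals of a given light term survive with probability at least $\frac12$. Hence
\begin{equation}\label{eq-thin}
\E[\sigma(z')\mid z]\ge\sigma_0(z)/2.
\end{equation}
Given $z'$, the coordinates of $z$ are independent, and
\[
\Pr\{z_\ell=1\mid z'_\ell=0\}=\frac{a_\ell}{2W+a_\ell}\ge\frac{a_\ell}{3W}.
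\]
Since $z\ge z'$, the event $z\in A$ forces $z_\ell=0$ for all $\ell\in Z(z')$. Thus $\Pr\{z\in A\mid z'\}\le e^{-\sigma(z')/(3W)}$, which gives
\[
\E\left[e^{\sigma(z')/(3W)}\,\middle|\,z\in A\right]\le1/\alpha.
\]
Jensen's inequality and (\ref{eq-thin}) now yield $\E[1_A(z)\sigma_0(z)]\le6\alpha W\ln(1/\alpha)$. The three contributions sum to at most $\alpha W(3+6\ln(1/\alpha))\le6\alpha W^2$.
\end{IEEEproof}

The boundary controls two things: how fast $\alpha_S$ varies with the density, and how often a perturbation leaves $A_S$.

\begin{lemma}\label{lem-grid}
Suppose that $\nu(F)\ge\nu$ and $\iota(F)\ge\iota$.
\begin{enumerate}
\item $F$ has at most $K/e$ terms and at most $K$ relevant items.
\item For each $t\in F$ some $p\in P$ has $w(p)\alpha_t(p)\ge\nu/e$. For each literal $\ell$ of $F$ some $p\in P$ has $b_\ell\alpha_{S(\ell)}(p)\ge\iota/e$.
\item Let $p\in P$, let $x\sim\mu_p$, and let $y$ be a perturbation of $x$. If $\alpha_S(p)\ge1/K$, then
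\[
\Pr\{x\in A_S,\ y\notin A_S\}\le\alpha_S(p)/8.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $m=|F|$, $\Lambda=\ln(e^2m/\nu)$ and $\theta=\ln(p/q)$. Differentiating one coordinate at a time gives $|d\alpha_S/d\theta|=pq\,|d\alpha_S/dp|\le\partial_p(A_S)$. Let $f$ be one of the functions $w\alpha_t$ or $b_\ell\alpha_{S(\ell)}$. Both $\ln w$ and $\ln b_\ell$ are $1$-Lipschitz in $\theta$. By Lemma \ref{lem-boundary}, $\ln f$ is therefore $7\Lambda^2$-Lipschitz on any interval where $f\ge\nu/e$. If $\theta^*$ maximizes $f$ over $p\le\bar p$, then $f(\theta^*)\ge\nu$, and so
\begin{equation}\label{eq-window}
f(\theta)\ge f(\theta^*)/e\quad\text{for }\ \theta^*-\frac1{7\Lambda^2}\le\theta\le\theta^*.
\end{equation}
On this interval $pq\ge\nu/e$ by (\ref{eq-chain}), and hence $|\theta|\le\Lambda$.

The sets $A_t$ are disjoint, so $\sum_t\alpha_t\le1$. Integrating over $|\theta|\le\Lambda$ and using (\ref{eq-window}) gives $m\nu/(7e\Lambda^2)\le2\Lambda$. As $\Lambda^3=O((m/\nu)^{1/3})$, we obtain $m=O(\nu^{-2})$. At the maximizing density of a term $t$ we have $\nu\le w(1-w)^{|t|}\le1/|t|$. So there are at most $m/\nu$ relevant items. For large $C_0$ we have $e^2m/\nu\le K$, which proves the first assertion and gives $\Lambda\le L$. The interval in (\ref{eq-window}) then contains a point of the grid, which proves the second.

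For the third, pass from $x$ to $y$ one coordinate at a time. Every intermediate vector has law $\mu_p$. Leaving $A_S$ at step $i$ requires that $i$ be pivotal, which depends only on the other coordinates. It also requires that $(x_i,y_i)$ be one specified pair of distinct values, which has probability $\rho pq$. So the probability in question is at most $\rho\,\partial_p(A_S)$. By Lemma \ref{lem-boundary} this is at most $6\rho(2L)^2\alpha_S=\alpha_S/8$.
\end{IEEEproof}

One estimate covers all the majority votes on test outcomes.

\begin{lemma}\label{lem-vote}
Consider $N$ independent and identically distributed tests, each of which is counted with probability $u$. Suppose that the noiseless outcome of a counted test equals a given bit with probability at least $\frac34$. Then the counted tests have a majority for that bit, except with probability $e^{-Nu/(8\kappa)}$.
\end{lemma}
\begin{IEEEproof}
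A counted test shows the other bit with a probability $\beta$ satisfying $1-2\beta\ge(1-2\eta)/2$. By the Chernoff bound, the failure probability is at most $(1-u+2u\sqrt{\beta(1-\beta)})^N$. Now use $2\sqrt{\beta(1-\beta)}\le1-(1-2\beta)^2/2$.
\end{IEEEproof}

\subsubsection{Error Analysis of the First Step}
For this step and the next, assume that $\nu(F)\ge\nu$ and $\iota(F)\ge\iota$. Let $V$ be the set of relevant items. Call block $j$ {\em good} if its map $h$ is injective on $V$ and $F_j=h(F)$. We show that
\begin{equation}\label{eq-good}
\Pr\{\text{block $j$ is not good}\}\le4/K.
\end{equation}
Injectivity fails with probability at most $K^2/B\le1/K$. When it holds, the bundles are tests of the relabeled system $h(F)$, which we identify with $F$.

{\em Every list is contained in a term.} A term with $b(t)>1/(4\rho)=48L^2$ is expressed with probability at most $e^{-48L^2}$. So, except with probability $1/K$, no center expresses such a term. Consider a center $x$ that expresses a term $t$ with $b(t)\le1/(4\rho)$. A satellite still expresses $t$ with probability at least $1-\rho b(t)\ge\frac34$. A literal $\ell\notin t$ that is true at $x$ lies on a bin outside $t$, so this probability is unchanged by conditioning on $\ell$ being false. Thus the vote on $\ell$ should be positive, in the sense of Lemma \ref{lem-vote}.

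{\em Every term occurs as a list.} Fix $t$, and take $p$ from the second assertion of Lemma \ref{lem-grid}. Call $x\in A_t$ {\em stable} if its perturbation leaves $A_t$ with probability at most $\frac14$. By the third assertion and Markov's inequality, the stable points have measure at least $\alpha_t/2\ge\nu/(2ew)$. The probability that no center of density $p$ is stable for $t$ is at most $e^{-6L/e}\le K^{-2}$. So, except with probability $1/K$, every term has a stable center.

Let $x$ be stable for $t$, let $y$ be a satellite, and let $\ell\in t$. Let $E$ be the event that, for some term $t'\ne t$, all literals of $t'\setminus t$ are true at $y$. It implies $y\notin A_t$, so it has probability at most $\frac14$. Since no item occurs with both signs, $E$ involves only bins outside $t$, and is independent of the value of $\ell$ at $y$. If $\ell$ is false at $y$, then $F(y)=1$ implies $E$. Thus the vote on $\ell$ should be negative.

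A satellite makes a given true admissible literal false with probability at least $\rho w$. By Lemma \ref{lem-vote}, each vote considered above, and each vote on a center itself, fails with probability at most $K^{-6}$. There are at most $K(B+1)\le2K^4$ such votes. If none fails, both italicized statements hold. No term contains another, so the maximal lists are exactly the terms. This proves (\ref{eq-good}).

\subsubsection{Error Analysis of the Second Step}
Condition on the map and the bundles of a good block. The probes are independent of these. Fix a literal $\ell$ of $F_j$ and an item $i$ in its bin, and put $S=S(\ell)$. Let $x$ be the pool given by the base of a probe, and $y$ the pool that is tested. On $V$, the pair $(x,y)$ has the law in Lemma \ref{lem-grid}.

The literal $\ell$ is true throughout $A_S$. So a probe is useful for $i$ with probability
\[
u=\frac{\rho}{|P|}\sum_{p\in P}b_\ell\,\alpha_S(p)\ge\frac{\rho\iota}{e|P|}.
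\]
Call a useful probe {\em misleading} if $i\notin V$ and $F(y)=0$, or if $i\in V$ and $F(y)=1$. In the first case $y\notin A_S$, an event that does not involve $y_i$. In the second case $y$ expresses a term outside $S$. This event does not involve $y_i$ either, and it implies $y\notin A_S$. In both cases, a probe of density $p$ is misleading with probability at most
\[
\rho b_\ell\Pr\{x\in A_S,\ y\notin A_S\}\le\rho b_\ell\left(\frac{\alpha_S(p)}8+\frac1K\right).
\]
Here we used Lemma \ref{lem-grid} if $\alpha_S(p)\ge1/K$, and the trivial bound otherwise. Average over $p$ and divide by $u$. By (\ref{eq-K}), a useful probe is misleading with probability at most
\[
\frac18+\frac{e|P|}{K\iota}\le\frac14.
\]
By Lemma \ref{lem-vote}, the block decides wrongly about $i$ with probability at most $e^{-\Gamma}=K^{-2}n^{-4/J}$. Items in bins that do not occur in $F_j$ are never nominated.

Call a block {\em complete} if it is good and nominates all of $V$. A block is incomplete with probability at most $5/K\le2^{-8}$. The blocks are independent, so $J/4$ or more are incomplete with probability at most $2^J2^{-2J}=2^{-J}$. In the same way, a given normal item is nominated by $J/4$ or more good blocks with probability at most $2^{-J}/n$.

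Except with probability $2\cdot2^{-J}\le\epsilon/2$, none of these events occurs. Each relevant item then has more than $3J/4$ nominations, and each normal item has fewer than $J/2$. So $\hat V=V$, every good block yields $F$, and $\hat F=F$.

\subsubsection{Error Analysis of the Third Step}
The check works because a visible system is far from every other system that has no more terms, however small the visibility of that other system may be.

\begin{lemma}\label{lem-sep}
Let $G\ne G'$ be systems with $|G'|\le|G|$. There is a term $t\in G$ such that, for all $0<p<1$,
\[
\mu_p\{x:G(x)\ne G'(x)\}\ge w(p)\,\alpha_t(p),
\]
where $\alpha_t$ refers to $G$.
\end{lemma}
\begin{IEEEproof}
For $x\in A_t$ and $\ell\in t$, let $x^\ell$ be $x$ with $\ell$ made false. The complement of $\ell$ does not occur in $G$, so $G(x^\ell)=0$. Call $x$ a {\em witness} for $t$ if $G'(x)=1$ and $G'(x^\ell)=0$ for all $\ell\in t$.

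Suppose that some $t$ has no witness. Map each $x\in A_t$ to itself if $G'(x)=0$, and otherwise to some $x^\ell$ with $G'(x^\ell)=1$. The two systems disagree on the image. The map is injective, because $x$ is restored by making all literals of $t$ true. Also $\mu_p(x^\ell)/\mu_p(x)=b_\ell/a_\ell\ge w$. The bound follows.

Suppose instead that every $t$ has a witness $x$. Choose a term $t'\in G'$ that $x$ expresses. No $x^\ell$ expresses $t'$, so $t\subseteq t'$. Since $x\in A_t$, the term $t'$ contains no other term of $G$. Thus $t\mapsto t'$ is injective, and it is a bijection because $|G'|\le|G|$. As $G\ne G'$, some $t'$ has a literal $\ell\notin t$. Every literal of $G$ occurs in $G'$, so the complement of $\ell$ does not occur in $G$. Making $\ell$ false therefore maps $A_t$ into itself, and
\[
\mu_p(A_t\cap\{\ell\text{ false}\})\ge b_\ell\alpha_t\ge w\alpha_t.
\]
On this event $G=1$. Also $G'=0$, since $t'$ fails at $\ell$ and every other term of $G'$ contains an unexpressed term of $G$.
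\end{IEEEproof}

Condition on $\hat F$, which is independent of the check pools. By Lemma \ref{lem-vote}, each label is wrong with probability at most $1/K\le\nu/100$. By the multiplicative Chernoff bounds, each binomial deviation named below has probability at most $e^{-M\nu/100}\le\epsilon/(4K)$.

Suppose first that $\hat F=F$, with $\nu(F)\ge\nu$ and $\iota(F)\ge\iota$. By Lemma \ref{lem-grid}, condition (a) fails for a term only if a count with mean at least $M\nu/(ew)$ falls below $M\nu/(4w)$. Condition (b) fails for a density only if a count with mean at most $M\nu/100$ exceeds $M\nu/20$. There are at most $2K$ terms and densities in all. So $F$ is rejected with probability at most $\epsilon/2$.

Now let $F$ be arbitrary, and suppose that $\hat F\ne F$ and $|\hat F|\ge|F|$. Take $t\in\hat F$ from Lemma \ref{lem-sep}, applied with $G=\hat F$ and $G'=F$. If $w\alpha_t<\nu/8$ throughout $P$, then (a) requires one of $|P|$ counts, with mean below $M\nu/(8w)$, to reach $M\nu/(4w)$. Otherwise there is $p\in P$ at which a label disagrees with $\hat F$ with probability at least $(1-1/K)\nu/8\ge\nu/10$. Then (b) requires a count with mean at least $M\nu/10$ to be at most $M\nu/20$. In either case $\hat F$ is accepted with probability at most $\epsilon$.

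\subsubsection{Total Error Probability and Number of Tests}
Under the hypotheses of the first assertion of Theorem \ref{thm-UB}, Steps 1 and 2 fail with probability at most $\epsilon/2$, and Step 3 rejects $F$ with probability at most $\epsilon/2$. The second assertion was proved just above.

Since $w\ge\nu/e$ on $P$, the bundles of one block use
\[
\sum_{p\in P}O\left(\frac{Lw(p)}{\nu}\right)O\left(\frac{\kappa L^3}{w(p)}\right)=O\left(\frac{\kappa L^7}{\nu}\right)
\]
tests. The probes of all blocks use $O(\kappa L^5(LJ+\log n)/\iota+J)$ tests, and the check pools use $O(\kappa L^4\nu^{-1}\log(K/\epsilon))$. As $\iota\ge\nu$, the total is as stated. The decoder only counts outcomes, compares lists and evaluates terms, and $B=O(\nu^{-9})$. This completes the proof of Theorem \ref{thm-UB}.

\subsection{Specialization to IDGs and Hypergraphs}
The association pattern in \cite{GJS} is taken to be uniformly distributed. Under that distribution, adaptivity turns out to be almost useless for $\log^3d\le r\le d$.

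\begin{corollary}\label{cor-random}
Let $\bar p=\frac12$ and $\log^3d\le r\le d$. As $d\to\infty$, all but a vanishing fraction of the IDGs with $r$ inhibitors and $d$ defectives satisfy $1/\nu(F)=O(rd)$ and $1/\iota(F)=O(d\sqrt{\log d})$. For fixed $\eta$ and $\epsilon$, they are recovered by one non-adaptive design with
\[
O\left(rd\log^7d+d\log^6d\,\log n\right)
\]
tests.
\end{corollary}
\begin{IEEEproof}
Include each inhibitor-defective edge independently with probability $\frac12$. The uniform pattern is obtained by conditioning on every inhibitor having an edge, an event of probability $1-o(1)$. By Hoeffding's inequality, with probability $1-o(1)$ every inhibitor has at least $d/3$ edges, and every defective $u$ is immune to $r_u\ge r/2-\sqrt{r\ln d}$ inhibitors.

Let $j$ be the least positive integer with $2^j\ge jd/r$, and put $p=j/r$. Then $j=O(\log d)$, $1/p=\Omega(\log^2d)$, and $\frac12\le pd2^{-j}\le1$. Fix $u$ and condition on ${\cal I}(u)$. For a set $Y$ of $j$ inhibitors outside ${\cal I}(u)$, let $N(Y)$ count the other defectives that have no inhibitor in $Y$. It is binomial with mean at most $1/p$, so $\Pr\{N(Y)>2/p\}\le e^{-1/(3p)}$. By Markov's inequality, at least half of the sets $Y$ have $N(Y)\le2/p$, except with probability $2e^{-1/(3p)}=o(1/d)$. We may therefore assume this for all $u$.

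A pool isolates $u$ if it contains $u$, its set of inhibitors is $Y$, and it omits the $N(Y)$ other unblocked defectives. Since $q^{2/p}\ge\frac1{16}$,
\[
\alpha_u(p)\ge\frac p{32}\binom{r_u}{j}p^jq^{r-j}.
\]
As $r\ge\log^3d$, we have $\binom{r_u}j/\binom rj\ge((r_u-j)/r)^j=\Omega(2^{-j})$. By (\ref{eq-mode}) below, $\binom rjp^jq^{r-j}\ge(8j)^{-1/2}$. Hence $\alpha_u(p)=\Omega(1/(d\sqrt j))$, and $\nu(F)\ge p\min_u\alpha_u=\Omega(1/(rd))$.

In the definition of $\iota(F)$, a defective $u$ has the value $q\alpha_u$. An inhibitor $s$ has value at least $p\sum_{u:\,s\in{\cal I}(u)}\alpha_u=\Omega(1/r)$. Now apply Theorem \ref{thm-UB}.
\end{IEEEproof}

There are at least $\binom nd(2^d-1)^r$ such graphs. So even an adaptive scheme needs $\Omega(rd+d\log(n/d))$ tests to recover most of them, and Corollary \ref{cor-random} is within $O(\log^7d)$ of this.

The $\Omega(d^2)$ bound of \cite{GJS} was proved under restrictions that exclude $r=cd$ with $I_{max}=c$, and the unrestricted case was left open there. The next corollary shows that the bound does not extend to that case. For $c=2$, about $d^{3/2}\log n$ tests suffice.

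\begin{corollary}
Let $\bar p=1$. Every IDG with $r=cd$ and $I_{max}=c$ has $1/\nu(F)=O((c+d)(c+d^{1/c}))$.
\end{corollary}
\begin{IEEEproof}
Each defective has $c$ private inhibitors, so $\alpha_t=pq^c(1-pq^c)^{d-1}$. Put $N=e(c+d)$. At $p=1/(c+1)$ we have $pq^c\ge1/N$, so some $p\ge1/(c+1)$ has $pq^c=1/N$. At that density $\alpha_t\ge1/(2N)$ and $q\ge N^{-1/c}=\Omega(d^{-1/c})$.
\end{IEEEproof}

Finally, we improve the bound $O((2n)^{RD+1}\log^2n)$ of \cite{BHW} by a factor $n^R$, up to logarithms. The gain is larger when the edges are small.

\begin{corollary}
Let $\bar p=1$ and fix $R\ge1$ and $D\ge2$. A system without inhibitors that has $m$ terms with sizes in $[g/R,g]$, where $g\le n$, and has each item in at most $D$ terms, satisfies
\[
1/\nu(F)=O\left(m^Rg^{R(D-1)+1}\right)=O\left(n^{R(D-1)+1}\right).
\]
\end{corollary}
\begin{IEEEproof}
Let $Q=R(D-1)$, let $m_0$ be the maximum of $m$ and a large constant depending on $Q$, and put $p=m_0^{-R/g}$. Then $q\ge1/(2g)$. Fix a term $t$. For $t'\ne t$ let $c_{t'}=\min\{1,R|t\cap t'|/g\}$, so that $\sum c_{t'}\le Q$. By Harris's inequality \cite{Har}, which says that decreasing events are positively correlated under $\mu_p$,
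\[
\alpha_t\ge m_0^{-R}\prod_{t'\ne t}\left(1-\min\{p,\,m_0^{c_{t'}-1}\}\right).
\]
By convexity $m_0^{c_{t'}-1}\le1/m_0+c_{t'}$. So the factors with $m_0^{c_{t'}-1}\le\frac12$ have product at least $4^{-(1+Q)}$. Each remaining factor is at least $q$ and has $c_{t'}>1-1/\log m_0$, so for large $m_0$ there are at most $Q$ of them. Thus $q\alpha_t=\Omega(m^{-R}g^{-Q-1})$. The second bound follows from $mg\le RDn$ and $g\le n$.
\end{IEEEproof}

We now show that both terms in Theorem \ref{thm-UB} are necessary for every system.

\section{Lower Bounds for Non-Adaptive Pooling Designs}\label{sec4}
Tests in this section are noiseless, and designs are arbitrary. After a random relabeling, any fixed pool becomes a uniformly random set of its size. The following lemma compares such a set with a Bernoulli pool. We use the standard estimate \cite[Ch. 10, Lemma 7]{MS}
\begin{equation}\label{eq-mode}
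\binom ngp^gq^{n-g}\ge\frac1{\sqrt{8npq}}\qquad(p=g/n,\ 0<g<n).
\end{equation}

\begin{lemma}\label{lem-slice}
Let $E$ be an event that depends on $k\le n/2$ items. A uniformly random pool of $g$ items lies in $E$ with probability at most $3\mu_{g/n}(E)$.
\end{lemma}
\begin{IEEEproof}
The cases $g=0$ and $g=n$ are trivial. Otherwise let $p=g/n$. For a pattern with $j$ ones on the $k$ items, the ratio of the two probabilities is
\[
\frac{\Pr\{\mathrm{Bin}(n-k,p)=g-j\}}{\Pr\{\mathrm{Bin}(n,p)=g\}}.
\]
For $|\theta|\le\pi$ we have $|q+pe^{\mathrm i\theta}|\le\exp(-2pq\theta^2/\pi^2)$. Fourier inversion thus bounds the numerator by $\sqrt{\pi/(8(n-k)pq)}$. By (\ref{eq-mode}), the ratio is at most $\sqrt{2\pi}<3$.
\end{IEEEproof}

Let $\gamma=\min\{1,(1-\bar p)/\bar p\}$ in the setting with inhibitors, and $\gamma=1$ in the setting without. The first bound below is the cost of naming one item when the shape of $F$ is known. The second is the cost of confirming that one term has no further literal.

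\begin{theorem}\label{thm-LB}
Let $n\ge8$, and let $F$ have $k\le n/2-1$ relevant items. Suppose that a scheme recovers $F$ with $T$ tests on pools of at most $\bar pn$ items. Then, for an absolute constant $c>0$,
\begin{equation}\label{eq-LB1}
T\ge\frac{c\log n}{\iota(F)\log(1/\iota(F))}.
\end{equation}
If the scheme is also reliable at $F$, then
\begin{equation}\label{eq-LB2}
T\ge\frac{\gamma}{9\,\nu(F)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $s$ be a normal item, and let $\tau$ be a uniformly random permutation of the items, independent of the scheme.

For (\ref{eq-LB1}), let $\ell$ attain the minimum in $\iota(F)$, and let $i$ be its item. Obtain $F'$ from $F$ by replacing $i$ with $s$. The two outcomes differ exactly when $x_i\ne x_s$ and toggling $i$ changes $F$. For $p\le\bar p$, this has $\mu_p$-probability $2b_\ell\alpha_{S(\ell)}\le2\iota(F)$. By Lemma \ref{lem-slice}, $\tau F$ and $\tau F'$ differ on any given test with probability at most $6\iota(F)$.

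Let the truth be $\tau F'$, which is a relabeling of $F$. A genie reveals the design and the values of $\tau$ on the relevant items of $F$. Then $\tau(s)$ is uniform on $n-k$ items, and the outcomes that $\tau F$ would give are known. So the conditional entropy of each actual outcome is at most $H_2(\min\{6\iota(F),\frac12\})$, where $H_2$ is the binary entropy. A correct output determines $\tau(s)$. Fano's inequality gives
\[
T\,H_2\left(\min\left\{6\iota(F),\tfrac12\right\}\right)\ge\tfrac23\log(n-k)-1,
\]
which implies (\ref{eq-LB1}).

For (\ref{eq-LB2}), we may assume $\gamma>0$. Let $t$ attain the minimum in $\nu(F)$. Obtain $F^+$ by adding a literal $\ell$ to $t$, where $\ell=\bar x_s$ in the setting with inhibitors and $\ell=x_s$ in the setting without. Then $F^+$ is a system with $|F|$ terms, and it is an IDG if $F$ is an IDG and $\ell=\bar x_s$. The outcomes of $F$ and $F^+$ differ exactly on $A_t\cap\{\ell\text{ false}\}$. For $p\le\bar p$, this event has probability
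\begin{equation}\label{eq-plus}
b_\ell\,\alpha_t(p)\le w(p)\,\alpha_t(p)/\gamma\le\nu(F)/\gamma.
\end{equation}
By Lemma \ref{lem-slice}, $\tau F$ and $\tau F^+$ agree on all tests, except with probability $3T\nu(F)/\gamma$. So when the truth is $\tau F^+$, the scheme outputs $\tau F$ with probability at least $\frac23-3T\nu(F)/\gamma$. Reliability bounds this by $\frac13$.
\end{IEEEproof}

\begin{remark}
If the term $t$ has at least $\log(1/\nu(F))$ inhibitors, then $\alpha_t(p)\le\nu(F)$ for all $p>\frac12$. In that case (\ref{eq-LB2}) holds with $\gamma=1$, even for unrestricted pools.
\end{remark}

\begin{remark}
When $\gamma=1$, Lemma \ref{lem-sep} and (\ref{eq-plus}) give the exact identity
\[
\nu(F)=\min_{G\ne F,\ |G|\le|F|}\ \max_{p\le\bar p}\ \mu_p\{F\ne G\}.
\]
So a nearest competitor of any system is obtained by attaching one new item to one term.
\end{remark}

The main result follows from the two preceding theorems.

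\begin{theorem}[Instance optimality]\label{thm-main}
Fix $\eta<\frac12$ and $\bar p$, with $\bar p<1$ in the setting with inhibitors. For every $n\ge8$ and $T\ge2$ there is one randomized non-adaptive design with $O(T\log^7T)$ noisy tests, on pools of expected size at most $\bar pn$, with the following property. Let $F$ have at most $n/2-1$ relevant items. If any scheme that is reliable at $F$ recovers $F$ with $T$ noiseless tests on pools of at most $\bar pn$ items, then this design recovers $F$. Its decoder runs in time polynomial in $n$ and $T$, and is reliable when told the number of terms.
\end{theorem}
\begin{IEEEproof}
Put $\nu=\gamma/(9T)$ and
\[
\iota=\max\left\{\nu,\ \frac{c\log n}{T\log(1/\nu)}\right\}.
\]
For any $F$ as in the statement, (\ref{eq-LB2}) gives $\iota(F)\ge\nu(F)\ge\nu$. Then (\ref{eq-LB1}) gives $\iota(F)\ge\iota$. Apply Theorem \ref{thm-UB} with $\epsilon=\frac13$, noting that $L=O(\log T)$.
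\end{IEEEproof}

\section{Conclusion}
Two explicit quantities, the visibility and the least influence, determine the non-adaptive cost of reliably learning any immune-defectives graph, hidden hypergraph or unate outcome rule, up to a polylogarithmic factor. One design attains this cost on all instances at once. In particular, the quadratic cost in $d$ found in \cite{GJS} is caused by exceptional graphs. For $\log^3d\le r\le d$, one stage of testing is almost as good as full adaptivity on nearly all graphs.

The following questions remain open.
\begin{enumerate}
\item We have not optimized the overhead $\log^7T$. What is the least overhead that a universal design must pay?
\item With inhibitors, the lower bound (\ref{eq-LB2}) weakens when pools may contain nearly the whole population and the least visible term has few inhibitors. What is the cost of each instance in that case?
\item Beyond IDGs and hypergraphs, optimality is measured against schemes that are reliable among all systems with the same number of terms. A promise that the rule belongs to a narrow family, such as inhibition with a large threshold, can lower the cost. Is there a similar characterization within such families?
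\end{enumerate}

\end{document}
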